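# A short proof of the recurrence and transience criteria for the tail Markov chain

Claude

*Autonomous unpublished manuscript*

Let $Z$ be a positive random variable with infinite mean, survival function $G$, and a density $f$ that is positive on $(0,\infty)$. The tail Markov chain generated by $Z$ has transition density $f(x+y)/G(x)$ on $[0,\infty)$. Hobert, Marchev and Schweinsberg showed that, when $f$ is lower semicontinuous and the hazard rate is eventually non-increasing, this chain is null recurrent if $\int_1^\infty 1/[z^2G(z)]\,\mathrm{d}z=\infty$ and transient if $\int_1^\infty 1/[z^3f(z)]\,\mathrm{d}z<\infty$. We derive each assertion from one elementary estimate of the Dirichlet form. The proof needs no discretization or coupling, and it uses neither the semicontinuity nor the hazard rate assumption. A similar estimate shows that, when $f$ is eventually non-increasing, the first condition is also necessary for recurrence.

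*Keywords:* Cesàro mean; Dirichlet form; hazard rate; null recurrence; reversibility; transience

## 1. Introduction

### 1.1. The chain and the main result

Throughout, $Z$ is a positive random variable whose density $f$ is positive on $(0,\infty)$. Write $G(x)=\int_x^\infty f(z)\,\mathrm{d}z$ for its survival function and $q=f/G$ for its hazard rate. Following Hobert, Marchev and Schweinsberg (2004), the *tail Markov chain generated by $Z$* is the chain $\Phi=(\Phi_n)_{n=0}^\infty$ on $[0,\infty)$ with kernel

$$P(x,A)=\int_A\frac{f(x+y)}{G(x)}\,\mathrm{d}y. \tag{1}$$

Each $P(x,\cdot)$ is equivalent to Lebesgue measure $\lambda$, so $\Phi$ is irreducible and $\lambda$ is a maximal irreducibility measure. Put $U(x,A)=\sum_{n\geqslant 0}P^n(x,A)$. By the basic dichotomy for irreducible chains (Meyn and Tweedie, 1993, Theorem 8.0.1), exactly one of the following holds.

- $\Phi$ is *recurrent*: $U(x,A)=\infty$ whenever $\lambda(A)>0$ and $x\in A$.
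- $\Phi$ is *transient*: $[0,\infty)$ is a countable union of Borel sets $A$ with $\sup_{x\in A}U(x,A)<\infty$.

The measure $f(x+y)\,\mathrm{d}x\,\mathrm{d}y$ on $[0,\infty)^2$ is symmetric, and both its marginals equal $\mu(\mathrm{d}x):=G(x)\,\mathrm{d}x$. Hence $\mu$ is invariant for $\Phi$. Its total mass is $\mathrm{E}Z$, so when $\mathrm{E}Z=\infty$, recurrence means null recurrence. We prove the following result in Section 3.

**Theorem 1.** *Assume that $f$ is positive on $(0,\infty)$ and that $\mathrm{E}Z=\infty$. If*

$$\int_1^\infty\frac{1}{z^2G(z)}\,\mathrm{d}z=\infty, \tag{2}$$

*then $\Phi$ is null recurrent. If*

$$\int_1^\infty\frac{1}{z^3f(z)}\,\mathrm{d}z<\infty, \tag{3}$$

*then $\Phi$ is transient.*

This is Theorem 1 of Hobert *et al.* (2004) with two hypotheses removed: that $f$ is lower semicontinuous, and that $q$ is eventually non-increasing.

Their proof, the only earlier one known to us, starts from the corresponding theorem on the non-negative integers, which Hobert and Schweinsberg (2002) obtained by electrical network methods. When $q$ is non-increasing everywhere, they establish stochastic monotonicity and couple $\Phi$ between two integer-valued chains. They reduce the eventually monotone case to this one by replacing the initial part of $f$ with a Weibull density and comparing return times to a petite set.

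The proof below uses none of these steps, nor the discrete theorem. It consists of one standard lemma, which we prove, and two integral estimates. The only result of Markov chain theory that it needs is the dichotomy above.

**Remark 1.** The general method is classical. Lemma 1 below is a discrete-time version of the transience criterion for Dirichlet forms (Fukushima *et al.*, 2011, Section 1.5), and Eaton (1992) gave a closely related characterization of recurrence for symmetric chains on general state spaces. Our test function for recurrence is of the kind associated with the criterion of Nash-Williams (1959). Our transience estimate can be viewed as the dual form of a flow of finite energy in the sense of Lyons (1983). What we add are the two estimates for this kernel, (8) and (10), and in particular the averaging identity (9) behind the second.

**Example 1.** Let $f(z)\propto(2+\sin z)(1+z)^{-1-\beta}$ with $0<\beta\leqslant1$, so that $\mathrm{E}Z=\infty$. Since $f=qG$ is not eventually non-increasing, neither is $q$, and the original theorem does not apply. If $\beta=1$, then $zG(z)$ is bounded, so (2) holds and $\Phi$ is null recurrent. If $\beta<1$, then (3) holds and $\Phi$ is transient.

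### 1.2. An exact criterion and improper priors for an exponential rate

Conditions (2) and (3) can fail together. For eventually monotone densities, the same method settles these remaining cases.

**Theorem 2.** *Assume that $f$ is positive on $(0,\infty)$, that $\mathrm{E}Z=\infty$, and that $f$ is non-increasing on $(M,\infty)$ for some $M>0$. Then $\Phi$ is null recurrent if (2) holds and transient otherwise.*

**Remark 2.** If $q$ is eventually non-increasing, then so is $f=qG$. Thus (2) is necessary and sufficient for recurrence under the hypotheses of Theorem 1 of Hobert *et al.* (2004). Their Example 6 satisfies those hypotheses but neither (2) nor (3). By Theorem 2, the chain in that example is transient.

The statistical interest of $\Phi$ comes from the exponential model with rate $\theta$. Let $\nu$ be a positive improper prior density on $(0,\infty)$ with $\int_0^\infty\theta\,\nu(\theta)\,\mathrm{d}\theta<\infty$, and put

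$$m_\nu(x)=\int_0^\infty\theta\,\mathrm{e}^{-\theta x}\nu(\theta)\,\mathrm{d}\theta,\qquad f_\nu(z)=\frac{1}{m_\nu(0)}\int_0^\infty\theta^2\,\mathrm{e}^{-\theta z}\nu(\theta)\,\mathrm{d}\theta .$$

Building on Eaton (1992) and Hobert and Robert (1999), Hobert *et al.* (2004) observed that recurrence of the tail chain generated by $f_\nu$ makes $\nu$ *$\mathcal P$-admissible*. This means that generalized Bayes estimators of bounded functions of $\theta$ are almost-$\nu$-admissible under squared error loss. They deduced the sufficient condition $\int_1^\infty 1/[x^2m_\nu(x)]\,\mathrm{d}x=\infty$.

The density $f_\nu$ is decreasing, has infinite mean, and has survival function $m_\nu/m_\nu(0)$. By Theorem 2, their condition is therefore equivalent to recurrence of this chain. We make no claim that it is necessary for $\mathcal P$-admissibility.

Section 2 characterizes transience by an inequality for the Dirichlet form. Section 3 proves Theorem 1 by showing that this inequality is impossible under (2) and holds under (3). Section 4, which is not needed for Theorem 1, proves Theorem 2.

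## 2. Transience and the Dirichlet form

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of the real space $L^2=L^2(\mu)$. Let $L^2_+$ consist of the non-negative $\varphi\in L^2$ with $\|\varphi\|>0$. Write $Pu(x)=\int u(y)\,P(x,\mathrm{d}y)$. Jensen's inequality and the invariance of $\mu$ give $\|Pu\|\leqslant\|u\|$. Also, $P$ is self-adjoint, since $\langle u,Pv\rangle=\iint u(x)v(y)f(x+y)\,\mathrm{d}x\,\mathrm{d}y$. The *Dirichlet form* of $\Phi$ is

$$\mathcal E(u):=\langle u,u-Pu\rangle=\iint_{0<x<y}[u(y)-u(x)]^2f(x+y)\,\mathrm{d}x\,\mathrm{d}y. \tag{4}$$

To check the second equality, write the integral as half the integral over the quadrant and expand the square.

**Lemma 1.** *The chain $\Phi$ is transient if and only if there are $\varphi\in L^2_+$ and $0<K<\infty$ such that*

$$\langle\varphi,u\rangle^2\leqslant K\,\mathcal E(u)\qquad\text{for all }u\in L^2. \tag{5}$$

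**Proof.** For $\varphi\in L^2_+$, put $\Gamma(\varphi)=\sum_{n\geqslant0}\langle\varphi,P^n\varphi\rangle$. For an indicator function, $\Gamma(I_A)=\int_AU(x,A)\,\mu(\mathrm{d}x)$. If $\Phi$ is transient, this is finite for some bounded $A$ with $\lambda(A)>0$. If $\Phi$ is recurrent, then $\Gamma$ is infinite on all of $L^2_+$, because each $\varphi\in L^2_+$ dominates some $\delta I_A$ with $\delta>0$ and $\lambda(A)>0$. It therefore suffices to show that $\Gamma(\varphi)<\infty$ exactly when (5) holds for some $K$.

For $\varepsilon>0$, the form $Q(u,v)=\langle u,(1+\varepsilon)v-Pv\rangle$ is an inner product, with $Q(u,u)=\mathcal E(u)+\varepsilon\|u\|^2$. The function $w=\sum_{n\geqslant0}(1+\varepsilon)^{-n-1}P^n\varphi\in L^2$ satisfies $(1+\varepsilon)w-Pw=\varphi$, so $Q(u,w)=\langle\varphi,u\rangle$ for all $u$. By monotone convergence,

$$\Gamma_\varepsilon:=Q(w,w)=\langle\varphi,w\rangle\uparrow\Gamma(\varphi)\qquad\text{as }\varepsilon\downarrow0 .$$

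The Cauchy–Schwarz inequality for $Q$ gives $\langle\varphi,u\rangle^2\leqslant\Gamma_\varepsilon\,[\mathcal E(u)+\varepsilon\|u\|^2]$. If $\Gamma(\varphi)<\infty$, letting $\varepsilon\downarrow0$ yields (5) with $K=\Gamma(\varphi)$. Conversely, (5) with $u=w$ gives $\Gamma_\varepsilon^2\leqslant K\mathcal E(w)\leqslant K\Gamma_\varepsilon$, and hence $\Gamma(\varphi)\leqslant K$. □

We also need two facts about a function $u\in L^2$. First, $u$ is square integrable with respect to $\lambda$ on each interval $[0,z]$, since $G\geqslant G(z)>0$ there. Second, if $\mathrm{E}Z=\infty$, then

$$\liminf_{z\to\infty}\frac1z\int_0^zu(x)^2\,\mathrm{d}x=0. \tag{6}$$

Indeed, the weight $zf(z)$ is not integrable at infinity, whereas Tonelli's theorem gives

$$\int_0^\infty zf(z)\left[\frac1z\int_0^zu(x)^2\,\mathrm{d}x\right]\mathrm{d}z=\|u\|^2<\infty .$$

## 3. The main result

**Proof of Theorem 1.** *Recurrence.* Suppose that $\Phi$ is transient; we show that (2) fails. Take $\varphi$ and $K$ from Lemma 1, and fix $a\geqslant1$ with $c:=\int_0^a\varphi\,\mathrm{d}\mu>0$. For $b>a$, define

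$$g(t)=\frac{I(a<t<b)}{t^2G(t)},\qquad u(x)=\int_x^\infty g(t)\,\mathrm{d}t,\qquad J=\int_a^b\frac{\mathrm{d}t}{t^2G(t)}.$$

The function $u$ is non-negative and bounded, equals $J$ on $[0,a]$, and vanishes on $[b,\infty)$. Thus $u\in L^2$ and $\langle\varphi,u\rangle\geqslant cJ$. For $x<y$,

$$[u(y)-u(x)]^2=2\iint_{x<s<t<y}g(s)g(t)\,\mathrm{d}s\,\mathrm{d}t, \tag{7}$$

while for $0<s<t$,

$$\int_0^s\!\int_t^\infty f(x+y)\,\mathrm{d}y\,\mathrm{d}x=\int_0^sG(x+t)\,\mathrm{d}x\leqslant s\,G(t).$$

Substitute (7) into (4) and integrate first over $x$ and $y$. Since $g(t)G(t)\leqslant t^{-2}$, we obtain

$$\mathcal E(u)\leqslant2\int_0^\infty s\,g(s)\int_s^\infty g(t)G(t)\,\mathrm{d}t\,\mathrm{d}s\leqslant2\int_0^\infty g(s)\,\mathrm{d}s=2J. \tag{8}$$

Now (5) gives $c^2J^2\leqslant2KJ$, so $J\leqslant2K/c^2$ for every $b$. Hence the integral in (2) is finite. Thus (2) implies that $\Phi$ is recurrent, and it is null recurrent because $\mathrm{E}Z=\infty$.

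*Transience.* Suppose that (3) holds, and let $R$ be the value of the integral there. Given $u\in L^2$, consider the weighted average

$$h(z)=\frac1{z^2}\int_0^z(z-x)\,u(x)\,\mathrm{d}x,\qquad z>0,$$

which is half the second-order Cesàro mean of $u$. It is continuously differentiable. Differentiating, and then folding $[0,z]$ about its midpoint, gives

$$h'(z)=\frac1{z^3}\int_0^z(2x-z)\,u(x)\,\mathrm{d}x=\frac1{z^3}\int_0^{z/2}(z-2x)\,[u(z-x)-u(x)]\,\mathrm{d}x. \tag{9}$$

So $h'(z)$ compares values of $u$ only at pairs of points with sum $z$, and all such pairs have the same weight $f(z)$ in (4). Since $\int_0^{z/2}(z-2x)^2\,\mathrm{d}x=z^3/6$, the Cauchy–Schwarz inequality yields

$$z^3h'(z)^2\leqslant\frac16\int_0^{z/2}[u(z-x)-u(x)]^2\,\mathrm{d}x .$$

Multiply by $f(z)$, integrate over $z$, and put $y=z-x$. By (4),

$$\int_0^\infty z^3f(z)\,h'(z)^2\,\mathrm{d}z\leqslant\frac16\,\mathcal E(u). \tag{10}$$

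Next, $h(z)^2\leqslant\big(z^{-1}\int_0^z|u(x)|\,\mathrm{d}x\big)^2\leqslant z^{-1}\int_0^zu(x)^2\,\mathrm{d}x$. By (6), $h$ tends to $0$ along some sequence tending to infinity. Consequently, by Cauchy–Schwarz and (10),

$$h(1)^2\leqslant\left(\int_1^\infty|h'(z)|\,\mathrm{d}z\right)^2\leqslant R\int_1^\infty z^3f(z)\,h'(z)^2\,\mathrm{d}z\leqslant\frac R6\,\mathcal E(u).$$

Finally, $h(1)=\langle\varphi,u\rangle$ for the fixed function $\varphi(x)=(1-x)\,I(x<1)/G(x)$, which belongs to $L^2_+$. Thus (5) holds, and $\Phi$ is transient by Lemma 1. □

## 4. Eventually monotone densities

When $f$ is monotone, the weights of pairs with different sums can be compared. The ordinary average of $u$ then leads to an estimate involving $G$ instead of $f$.

**Proof of Theorem 2.** By Theorem 1, we need only prove transience when the integral in (2) is finite. We may assume that $M\geqslant1$. For $u\in L^2$ and $y>0$, put

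$$\bar u(y)=\frac1y\int_0^yu(x)\,\mathrm{d}x,\qquad V(y)=\min_{r\in\mathbb R}\int_0^y[u(x)-r]^2\,\mathrm{d}x=\int_0^yu(x)^2\,\mathrm{d}x-y\,\bar u(y)^2 .$$

Both functions are locally absolutely continuous on $(0,\infty)$. Almost everywhere, $y\,\bar u'(y)=u(y)-\bar u(y)$, and therefore

$$V'(y)=[u(y)-\bar u(y)]^2=y^2\,\bar u'(y)^2 .$$

(This is the continuous form of the familiar updating formula for a sum of squared deviations; see Welford, 1962.) Since $V(M)\geqslant0$, it follows that $V(y)\geqslant\int_M^yt^2\,\bar u'(t)^2\,\mathrm{d}t$ for $y>M$. Moreover, $f(x+y)\geqslant f(2y)$ whenever $0<x<y$ and $y>M$. Hence (4) and Tonelli's theorem give

$$\mathcal E(u)\geqslant\int_M^\infty f(2y)\,V(y)\,\mathrm{d}y\geqslant\frac12\int_M^\infty t^2\,G(2t)\,\bar u'(t)^2\,\mathrm{d}t .$$

By (6), $\liminf_{y\to\infty}|\bar u(y)|=0$, so the Cauchy–Schwarz inequality yields

$$\bar u(M)^2\leqslant\left(\int_M^\infty|\bar u'(t)|\,\mathrm{d}t\right)^2\leqslant2\,\mathcal E(u)\int_M^\infty\frac{\mathrm{d}t}{t^2G(2t)}=4\,\mathcal E(u)\int_{2M}^\infty\frac{\mathrm{d}z}{z^2G(z)} .$$

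This is (5) with $\varphi(x)=I(x<M)/[M\,G(x)]$, so $\Phi$ is transient by Lemma 1. □
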